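# Probabilistic Structured Predictors in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a structure can be sampled from a probabilistic predictor whose conditional partition functions are available exactly. Structures are sequences of $n$ labels from an alphabet of size $q$, and the cost is the number of rounds of parallel queries. For polynomially many queries, this cost was known to lie between $\tilde\Omega(n^{1/3})$ and $\tilde O(n^{1/2})$. Our main result is a lower bound of $\Omega(\sqrt n/\ln n)$ for every $q\ge\sqrt n$, so the optimal exponent for polynomial-size alphabets is $1/2$. We also determine the trade-off between rounds and queries for these alphabets: with $m$ queries, the optimal number of rounds is $\sqrt{n/\ln m}$, up to a factor $O(\sqrt{\ln n})$ in either direction.

## 1 Introduction

We consider structured predictors with output space $\mathcal Y=[\![q]\!]^n$. For a fixed input $x$, an exponential family model gives each $y\in\mathcal Y$ the weight $w(y)=\exp\langle\phi(x,y),\theta\rangle$. Fixing the labels at a set $S$ of positions to $\sigma$ gives the conditional partition function

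$$Z(S,\sigma)=\sum_{y:\;y_S=\sigma}w(y).\tag{1}$$

The predictive distribution is $\mu=w/Z$, where $Z$ is the value of (1) at $S=\emptyset$.

Vembu, Gärtner and Boley (2009) approximate the partition function of such models by reducing it to sampling, following Jerrum, Valiant and Vazirani (1986). Their cooling schedule is fixed in advance, so all calls to the sampler can be made at once. This direction of the reduction is now well understood (Harris et al., 2026; Guo et al., 2026).

We address the converse. The classical way to sample using (1) fixes one label at a time and takes $n$ rounds. Anari, Gao and Rubinstein (2024) reduced this to $\tilde O(n^{2/3})$ rounds for arbitrary $w$, where the tilde hides factors polylogarithmic in $n$ and $q$. They also proved that $\tilde\Omega(n^{1/3})$ rounds are necessary with polynomially many queries, even for $q=2$. Anari et al. (2025) improved the upper bound to $\tilde O(n^{1/2})$. To our knowledge, the gap between the exponents $1/3$ and $1/2$ has remained open.

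The exponent $1/3$ goes back to the work of Karp, Upfal and Wigderson (1988) on parallel search. Lower bounds of this kind hide a partition of the positions into $L$ blocks. A block is exposed when a query fixes a threshold number of its positions. This number fluctuates by about $\sqrt{n/L}$, whereas consecutive thresholds are about $n/L^2$ apart. The method therefore stops at $L\approx n^{1/3}$.

Our construction removes these fluctuations. Each level forbids one random label at every position, so the probability that a query avoids the forbidden labels depends only on its length. The price is that short queries leak a little information, which an exact oracle reports in full. Most of the proof shows how to hide this leak.

### 1.1 Our Contributions

Let $m$ denote the total number of queries.

- We prove that sampling requires $\Omega(\min\{q,\sqrt{n/(\ln n\ln m)}\})$ rounds, even with exact answers, unlimited computation and total variation error close to one (Section 2).
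- We give a sampler using $O(1+\sqrt{n\ln q/\ln m})$ expected rounds whenever $m\ge(nq)^{10}$. This shows that the lower bound has the right dependence on $m$ (Section 3).
- We draw consequences for sequence models, label ranking and multi-label classification (Section 4).

The lower bound needs a growing alphabet. We do not close the gap for $q=2$.

**Notation:** We write $[\![n]\!]=\{1,\dots,n\}$ and assume $n,q\ge2$. A *query* $a=(S,\sigma)$ has *length* $|a|=|S|$ and is identified with the indicator function of $\{y:y_S=\sigma\}$. For a signed measure $\nu$ and a function $g$, let $\nu(g)=\sum_y\nu(y)g(y)$. Thus (1) equals $w(a)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, and the $L^2$ norm of a function under the uniform distribution on its domain.

## 2 Sampling from the Partition Function: A Hardness Result

### 2.1 Hardness of Sampling in Few Rounds

**Definition 2.1** *An $(r,m)$-sampler is a randomised algorithm that asks at most $m$ queries in at most $r$ rounds and then outputs an element of $\mathcal Y$. The queries of a round may depend on all answers from earlier rounds. The answer to $a$ is the real number $w(a)$.*

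**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $L\ge6$, $q\ge2L$ and $m\ge n$ be integers with*

$$n\ge CL^2\ln n\ln m.\tag{2}$$

*For every $(L-1,m)$-sampler there are positive weights $w$ and a set $G\subseteq\mathcal Y$ such that $\mu(G)\ge1-1/n$, while the output lies in $G$ with probability at most $1/n$. In particular, the output distribution has total variation distance at least $1-2/n$ from $\mu$.*

We construct random weights in Section 2.2, analyse short queries in Section 2.3, and prove the theorem in Section 2.4. Taking $C$ large forces $n$ to be large, which we use without further comment.

### 2.2 Constructing the Predictor

Let $D=\lfloor n/L\rfloor$ and $p_d=2L-d$. For $0\le d<L$ put

$$\rho_d=1-\frac1{p_d},\qquad N_d=\rho_d^{-(d+1/2)D},\qquad M_d=\left\lceil\rho_d^{-(d+1/4)D}\right\rceil .$$

Also let $R=\exp(D/(8L))$ and $K=(9n^4)^{1+\log_{3/2}m}$. Since $\ln K=O(\ln n\ln m)$, condition (2) with $C$ large gives

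$$R\ge n^{20}mK^2.\tag{3}$$

From $e^{1/(2L)}\le1/\rho_d\le e^{1/L}$ we obtain

$$N_d\rho_d^k\le R^{-2}\quad\text{for }k\ge(d+1)D,\tag{4}$$

$$N_d\rho_d^k\ge R^2\ \text{ and }\ M_d\rho_d^k\ge R\quad\text{for }k\le dD,\tag{5}$$

$$M_d/N_d\le2/R,\qquad N_d\le e^{n/L}.\tag{6}$$

A *box* is a product set $v=A_1\times\dots\times A_n\subseteq\mathcal Y$, and $\pi_v$ is the uniform distribution on it. For $f\in v$, let $v_f=\prod_i(A_i\setminus\{f_i\})$. A *random sub-box* of $v$ is $v_f$ with $f$ uniform in $v$. A query *meets* a box if one of its completions lies in the box.

We grow a random tree of depth $L$ whose nodes carry boxes. The root carries $[\![2L]\!]^n$. Each node $v$ of depth $d<L$ receives

1. a Poisson number of *children*, with mean $N_d$, each a random sub-box of $v$; and
2. $M_d$ *masks*, each consisting of a random sub-box $u$ of $v$ and a standard Gaussian $\gamma_u$.

All choices are independent. Masks are not nodes and have no descendants. Distinct nodes or masks remain distinct if their boxes coincide.

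A box at depth $d$ has $p_d$ labels at each position. Hence, if a query of length $k$ meets a node of depth $d$, it meets a random sub-box of that node with probability exactly $\rho_d^k$.

Let $V_d$ be the set of nodes of depth $d$, let $\omega_d=(N_0\cdots N_{d-1})^{-1}$, and let $\eta=n^{-2}$. By (6), $\mathbb E|V_d|=1/\omega_d\le e^n$. Define

$$w=\omega_L\sum_{v\in V_L}\pi_v+\sum_{d=0}^{L-1}\xi_d+\eta\,\pi_{\mathcal Y},\qquad
\xi_d=\frac{\eta\,\omega_d}{M_d}\sum_{v\in V_d}\ \sum_{u\text{ mask of }v}\Big(1+\frac{\gamma_u}{n}\Big)\pi_u .\tag{7}$$

Let $G$ be the union of the boxes in $V_L$. The weights can be negative, with very small probability. We run the sampler on these inputs too, enforcing its limits on rounds and queries, and discard them at the end.

**Lemma 2.2** *Fix $d\le L$. With probability at least $1-e^{-n}$, every query of length at least $dD$ meets at most $n^2$ nodes of $V_d$.*

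**Proof** Fix such a query that meets the root. The nodes of depth at most $d$ that it meets form a branching process. By (4), the offspring numbers are Poisson with mean at most $R^{-2}$. If this process has more than $t=n^2$ nodes, then its first $t$ nodes in breadth-first order have at least $t$ children in total. This has probability at most

$$\Pr[\mathrm{Poisson}(tR^{-2})\ge t]\le(eR^{-2})^t\le e^{-t}.$$

At most $(2L+1)^n\le n^n$ queries meet the root, and a union bound finishes the proof. □

For $v\in V_d$ with $d<L$, let $\omega_d\Theta_v$ be the part of (7) contributed by the depth-$L$ nodes below $v$ and by the masks of proper descendants of $v$. The masks of $v$ itself are excluded. Put $\Delta_v=\Theta_v-\mathbb E[\Theta_v\mid v]$. Given the tree down to depth $d$, the $\Delta_v$ are independent, mean-zero signed measures supported on their respective boxes.

For a function $g$ on $\mathcal Y$, define a function $g_v$ on the box $v$ by

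$$g_v(f)=\pi_{v_f}(g).$$

If the query $b=(S,\sigma)$ has length $k$ and meets $v$, then

$$b_v(f)=(p_d-1)^{-k}\prod_{i\in S}\mathbf 1\{f_i\ne\sigma_i\},\qquad\|b_v\|^2=p_d^{-2k}\rho_d^{-k}.\tag{8}$$

If $b$ does not meet $v$, then $b_v=0$.

**Lemma 2.3** *If $b$ meets $v\in V_d$ and $|b|\le dD$, then $\mathbb E[\Delta_v(b)^2\mid v]\le4\|b_v\|^2/N_d$.*

**Proof** Let $k=|b|$ and $\lambda_j=N_j\rho_j^k$. By (5), $\lambda_j\ge2$ for $j\ge d$. Let $X_j$ count the depth-$j$ descendants of $v$ that meet $b$. Put $P_j=\lambda_d\cdots\lambda_{j-1}$ and $W_j=X_j/P_j$. Given $X_j$, the variable $X_{j+1}$ is Poisson with mean $\lambda_jX_j$. Thus

$$\mathbb EW_j=1,\qquad\operatorname{Var}W_j=\sum_{i=d+1}^{j}\frac1{P_i}\le\frac2{\lambda_d}.\tag{9}$$

For $d<j<L$, consider the masks that meet $b$ and belong to these $X_j$ nodes. Let $W_j'$ be the sum of $1+\gamma_u/n$ over them, divided by $P_jM_j\rho_j^k$. Given $X_j$, it has mean $W_j$ and variance at most $2X_j/(P_j^2M_j\rho_j^k)$. By (5) and (9), $\operatorname{Var}W_j'\le4/\lambda_d$.

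Since $p_{j+1}=\rho_jp_j$, we have

$$\Theta_v(b)=p_d^{-k}\Big(W_L+\eta\sum_{d<j<L}W_j'\Big).$$

Its standard deviation is at most $p_d^{-k}(\sqrt2+2\eta L)/\sqrt{\lambda_d}\le2p_d^{-k}/\sqrt{\lambda_d}$. Now use (8). □

**Lemma 2.4** *With probability at least $1/2$, the weights are positive and $\mu(G)\ge1-1/n$.*

**Proof** Apply (9) to the root and the empty query. By Chebyshev's inequality, $\omega_d|V_d|\in[1/2,2]$ for all $d$, except with probability $8L/N_0\le8L/R^2$. The expected number of masks is at most $Le^n$. Hence all of them satisfy $|\gamma_u|\le n$, except with probability $2Le^{n-n^2/2}$.

On these events $w$ is positive. The first term of (7) has mass at least $1/2$ and is supported on $G$. The other terms have total mass at most $4\eta L+\eta\le1/(2n)$. □

### 2.3 Combining Short Queries

Lemma 2.3 says that a single short query depends only weakly on the deeper levels. This is not enough, because the sampler can cancel the main terms of several exact answers by taking a linear combination. We show that $m$ queries cannot produce much cancellation.

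**Proposition 2.5** *Let $v\in V_d$ with $d<L$, and let $g$ be a linear combination of at most $m$ queries of length at most $k$. Then, on the box $v$, we can write $g=\sum_bc_b\,b$, where each query $b$ meets $v$, has length at most $k$, and*

$$\sum_b|c_b|\,\|b_v\|\le K\|g_v\|.$$

The proof uses the halving argument of Wigderson and Yehudayoff (2012) from population recovery. Two further issues arise here: queries are linearly dependent, and the decomposition must not increase their length. We first isolate the linear algebra.

Let $p\ge7$ and $\rho=1-1/p$, and let $H$ be the space of real functions on $[\![p]\!]$. The *letters* are the unit vectors

$$e_*\equiv1,\qquad e_s(f)=\mathbf 1\{f\ne s\}/\sqrt\rho\quad(s\in[\![p]\!]).$$

We call $e_*$ *blank*. The letters span $H$, and their only linear relation, up to scaling, is

$$\sum_se_s=p\sqrt\rho\,e_*.\tag{10}$$

A *word* is a tensor product of letters. Its *length* is its number of non-blank letters. Let $|g|_k$ be the minimum of $\sum|c_j|$ over all representations of $g$ as a combination, with coefficients $c_j$, of words of length at most $k$. Words are unit vectors, so $|g|_k\ge\|g\|$.

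**Lemma 2.6** *If $g\in H^{\otimes n}$ is a combination of at most $m$ words of length at most $k$, then*

$$|g|_k\le(9np^3)^{1+\log_{3/2}m}\|g\|.$$

**Proof** Call a linear map $H\to H$ *tame* if it satisfies two conditions. It sends each letter to a combination of letters whose coefficients have absolute sum at most one, and it sends $e_*$ to a multiple of $e_*$.

Set $B(m)=0$ for $m<1$, and $B(m)=1+8np^3B(2m/3)$ otherwise. We prove by induction on the number of words that

$$|\Lambda g|_k\le B(m)\|g\|\tag{11}$$

for every $k\ge0$, any number of positions up to $n$, and every tensor product $\Lambda=\bigotimes_i\Lambda_i$ of tame maps. The lemma is the case where $\Lambda$ is the identity. There is nothing to prove when $g=0$.

Let $z_i$ be a most frequent letter at position $i$ among the words of $g$, and let $z=\bigotimes_iz_i$.

*Step 1: replacing tame maps.* We claim that if $\Lambda,\Lambda'$ are products of tame maps with $\Lambda_iz_i=\Lambda_i'z_i$ for all $i$, then

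$$|\Lambda g-\Lambda'g|_k\le4np^3B(2m/3)\|g\|.\tag{12}$$

Fix a position $i$. Among the non-blank letters other than $z_i$, let $e_r$ be a least frequent one at this position. It occurs in at most $m/(p-1)\le m/6$ words. The remaining $p$ letters form a basis of $H$. Let $\vartheta_t$ be the dual functional of the basis letter $t$.

Among the letters, $\vartheta_t$ is non-zero only on $t$ and $e_r$, and by (10) its values there are at most $p$ in absolute value. The indicator of the point $s$ is $e_*-\sqrt\rho\,e_s$. Therefore

$$|\vartheta_t(\psi)|\le2p\sum_s|\psi(s)|\le2p^2\|\psi\|\qquad(\psi\in H).$$

Let $g^t$ be obtained by applying $\vartheta_t$ to position $i$ of $g$. Then $g=\sum_tt\otimes g^t$ and $\|g^t\|\le2p^2\|g\|$. If $t\ne z_i$, then $g^t$ is a combination of at most $m/2+m/6=2m/3$ words. If $t$ is not blank, then $\vartheta_t(e_*)=0$, so these words have length at most $k-1$ (and $g^t=0$ if $k=0$).

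Telescoping writes $\Lambda-\Lambda'$ as a sum of at most $n$ tensor products. The $i$-th has $\kappa=\Lambda_i-\Lambda_i'$ at position $i$ and a product $\Lambda''$ of tame maps elsewhere. As $\kappa z_i=0$, it sends $g$ to

$$\sum_{t\ne z_i}\kappa t\otimes\Lambda''g^t.$$

Each $\kappa t$ is a combination of letters with absolute coefficient sum at most $2$, and is a multiple of $e_*$ if $t$ is blank. Apply the induction hypothesis to $g^t$, with length $k$ if $t$ is blank and length $k-1$ otherwise. This bounds $|\cdot|_k$ of the displayed sum by $p\cdot2\cdot B(2m/3)\cdot2p^2\|g\|$, which proves (12).

*Step 2: reducing to a scalar.* Define functionals $\alpha_i$ on $H$ as follows. If $z_i$ is blank, let $\alpha_i=\langle\cdot,e_*\rangle$. If $z_i=e_s$, let

$$\alpha_i(e_s)=1,\qquad\alpha_i(e_*)=0,\qquad\alpha_i(e_{s'})=-\frac1{p-1}\quad(s'\ne s),$$

which is consistent with (10). Put $\alpha=\bigotimes_i\alpha_i$.

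The maps $\Lambda_i'=\alpha_i(\cdot)\,\Lambda_iz_i$ are tame and agree with $\Lambda_i$ on $z_i$. Moreover, $\Lambda'g=\alpha(g)\Lambda z$. If $z$ has length at most $k$, then $|\Lambda z|_k\le1$. Otherwise, each word of $g$ is blank at some position where $z$ is not, and so $\alpha(g)=0$. In both cases, (12) gives

$$|\Lambda g|_k\le|\alpha(g)|+4np^3B(2m/3)\|g\|.$$

*Step 3: bounding the scalar.* The maps $\alpha_i(\cdot)e_*$ and $\langle\cdot,z_i\rangle e_*$ are tame and agree on $z_i$. By (12) and $|\cdot|_k\ge\|\cdot\|$,

$$|\alpha(g)-\langle g,z\rangle|\le4np^3B(2m/3)\|g\|.$$

Since $|\langle g,z\rangle|\le\|g\|$, this proves (11). □

**Proof** (of Proposition 2.5) Identify each factor of $v$ with $[\![p]\!]$, where $7\le p=p_d\le n$. By (8), the words are exactly the functions $b_v/\|b_v\|$ for queries $b$ that meet $v$, and lengths agree. Lemma 2.6 gives $g_v=\sum_bc_bb_v$ with the required bound.

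The map from the restriction $g|_v$ to $g_v$ is a tensor power of $(J-I)/(p-1)$, where $J$ is the all-ones matrix. This matrix is invertible, so $g=\sum_bc_bb$ on $v$. □

We need two consequences. They say that the deeper levels add little variance to a combination of short queries, while the masks detect every such combination.

**Corollary 2.7** *Fix $d<L$. Let $\mathcal G$ be the set of linear combinations of at most $m$ queries of length at most $dD$.*

*(i) For each fixed $g\in\mathcal G$ and $v\in V_d$, we have $\mathbb E[\Delta_v(g)^2\mid v]\le4K^2\|g_v\|^2/N_d$.*

*(ii) With probability at least $1-e^{-n}$, all $g\in\mathcal G$ and $v\in V_d$ satisfy*

$$\sum_{u\text{ mask of }v}\pi_u(g)^2\ge\frac{M_d}{2}\|g_v\|^2 .$$

**Proof** For (i), decompose $g$ by Proposition 2.5, then apply Minkowski's inequality and Lemma 2.3.

For (ii), Proposition 2.5 and (8) give

$$\max_fg_v(f)^2\le A\|g_v\|^2,\qquad A=K^2\rho_d^{-dD}.$$

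Fix $v$ and a list of $m$ queries of length at most $dD$ that meet $v$. Let $E(f)$ be the vector of values at $f$ of an orthonormal basis for the corresponding space of functions $g_v$. Then $\mathbb E_f[E(f)E(f)^\top]=I$ and $\|E(f)\|^2\le A$.

We use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $A$, with total expectation $MI$, has least eigenvalue below $M/2$ with probability at most $s\,e^{-M/(8A)}$. Here $s\le m$, and $M_d/A\ge n^{20}m$ by (3) and (5). Take a union bound over at most $n^{nm}$ lists and over the nodes, whose expected number is at most $e^n$. □

### 2.4 Revealing One Level per Round

**Proof** (of Theorem 2.1) Fix the sampler's random bits and draw $w$ from (7). Regard the output as a query of length $n$ asked in round $L$. For $1\le r\le L$, let $\mathcal B_r$ be the event that some query of round $r$ has length at least $rD$ and meets a node of $V_r$. An output in $G$ implies $\mathcal B_L$. We show that, for each $0\le d<L$,

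$$\Pr[\mathcal B_{d+1}\setminus(\mathcal B_1\cup\dots\cup\mathcal B_d)]\le2n^{-3}.\tag{13}$$

Write

$$w=w^{\mathrm{top}}+\xi_d+\bar\Theta+\Delta,$$

where

$$w^{\mathrm{top}}=\eta\pi_{\mathcal Y}+\sum_{j<d}\xi_j,\qquad\bar\Theta=\omega_d\sum_{v\in V_d}\mathbb E[\Theta_v\mid v],\qquad\Delta=\omega_d\sum_{v\in V_d}\Delta_v .$$

Let $\mathcal T$ consist of the tree down to depth $d$ and all masks of these nodes, including their Gaussians. Call a query *short* if its length is below $dD$. We compare two modified oracles in the first $d$ rounds:

| | short query $a$ | other query $a$ |
|---|---|---|
| *truncated* oracle | $w(a)$ | $w^{\mathrm{top}}(a)$ |
| *ideal* oracle | $w(a)-\Delta(a)$ | $w^{\mathrm{top}}(a)$ |

*The true run agrees with the truncated run.* Suppose that none of $\mathcal B_1,\dots,\mathcal B_d$ occurs. A query of length at least $dD$ in a round $r\le d$ meets no node of $V_r$, and hence none of $V_d$. Its answer is therefore $w^{\mathrm{top}}(a)$. The two runs thus ask the same queries in round $d+1$. So the left side of (13) is at most the probability of $\mathcal B_{d+1}$ in the truncated run.

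*The ideal run makes no extra progress.* The ideal oracle is determined by $\mathcal T$, and so are all queries up to round $d+1$ in the ideal run. Condition on $\mathcal T$, and suppose that the conclusion of Lemma 2.2 holds. A query of length at least $(d+1)D$ meets at most $n^2$ nodes of $V_d$. By (4), it meets at most $R^{-2}$ children of each in expectation. Hence $\mathcal B_{d+1}$ has probability at most

$$e^{-n}+mn^2R^{-2}\le n^{-3}$$

in the ideal run.

*The truncated and ideal runs are close.* Let $\gamma$ be the vector of Gaussians in $\xi_d$. The term of $w(g)$ that depends on $\gamma$ is $\langle h_g,\gamma\rangle$, where

$$h_g=\frac{\omega_d}{n^3M_d}\big(\pi_u(g)\big)_u .$$

Let $Q$ be the span of the short queries in the first $d$ rounds of the ideal run. It has dimension at most $m$ and is determined by $\mathcal T$. Define the seminorm

$$\|g\|_*^2=\omega_d^2\sum_{v\in V_d}\|g_v\|^2 .$$

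If $\|g\|_*=0$, then $g$ vanishes on every box of $V_d$, so $\Delta(g)=0$. Independence of the $\Delta_v$ and Corollary 2.7(i) give

$$\mathbb E[\Delta(g)^2\mid\mathcal T]\le4K^2\|g\|_*^2/N_d\qquad(g\in Q).$$

Let $F=\sup\{\Delta(g)^2:g\in Q,\ \|g\|_*\le1\}$. Summing over an orthonormal basis of $Q$ modulo the null space of $\|\cdot\|_*$, we get $\mathbb EF\le4mK^2/N_d$. By (3) and (6),

$$\mathbb E[2n^6M_dF]\le16n^6mK^2/R\le16n^{-14}.$$

On the event of Corollary 2.7(ii), every $g\in Q$ satisfies $\|g\|_*^2\le2n^6M_d\|h_g\|^2$. Markov's inequality now shows that, except with probability $e^{-n}+16n^{-6}$,

$$|\Delta(g)|\le n^{-4}\|h_g\|\qquad\text{for all }g\in Q.$$

When this holds, $h_g\mapsto\Delta(g)$ is a well-defined linear functional of norm at most $n^{-4}$. So there is a vector $z$ with $\|z\|\le n^{-4}$ and $\langle h_a,z\rangle=\Delta(a)$ for every short query $a$ in these rounds. In other words, a small shift of $\gamma$ reproduces the whole effect of the deeper levels.

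Condition on everything except $\gamma$ and apply Lemma A.1, which handles the adaptive choice of queries. Queries that are not short have the same fixed answer under both oracles. Averaging over the conditioning, the probabilities of $\mathcal B_{d+1}$ in the two runs differ by at most

$$n^{-4}+e^{-n}+16n^{-6}\le n^{-3}.$$

This proves (13).

Summing (13) over $d$, the output lies in $G$ with probability at most $2Ln^{-3}\le n^{-2}$. The same bound holds after averaging over the sampler's random bits. Conditioning on the event of Lemma 2.4 at most doubles it. Some realisation in that event therefore has the properties stated in the theorem. □

## 3 Sampling Techniques

We now design a sampler with the matching dependence on $m$. It uses a random order of the positions, as in Anari, Gao and Rubinstein (2024), and rejection sampling from a product of marginals, as in Anari et al. (2025). We stop each proposal when its likelihood ratio exceeds a threshold set by the query budget.

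Let $m\ge(nq)^{10}$ and $\Gamma=\sqrt m$. Order the positions uniformly at random and cut the order into blocks of size $b=\lceil\sqrt{n\ln m/\ln q}\rceil$, the last possibly shorter. The blocks are filled in turn.

Suppose that $\ell$ positions of the current block are unfilled. Let $P$ be their joint law under $\mu$, given the labels fixed so far. One *step* consists of two rounds:

1. Query the marginals $P_1,\dots,P_\ell$. Let $\nu$ be the product distribution with marginals $(1-1/n)P_j+1/(nq)$.
2. Draw $T=\lceil\Gamma n^2q\rceil$ independent proposals from $\nu$ and query all their prefixes.

For a proposal $y$, let $r_j=P(y_{\le j})/\nu(y_{\le j})$. Let $\tau$ be the first $j$ with $r_j>\Gamma$, or $\ell$ if there is none. Since $r_j\le nq\,r_{j-1}$, we have $r_\tau\le\Gamma nq$. Accept each proposal with probability $r_\tau/(\Gamma nq)$, and fix the labels $y_{\le\tau}$ of the first accepted one. If none is accepted, halt with an arbitrary output.

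Each proposal is accepted with probability $1/(\Gamma nq)$, and an accepted prefix has exactly the law of $y_{\le\tau}$ under $P$. A step fails with probability at most $e^{-n}$, and there are at most $n$ steps. The output is therefore within $ne^{-n}$ of $\mu$ in total variation. The number of queries is at most $n(nq+1+nT)\le4\Gamma n^4q\le m$.

To count steps, we may assume that no step fails. Consider the potential $\Psi=\mathrm{KL}(P\,\|\,\bigotimes_jP_j)$, and let $\Psi'$ be its value for the rest of the block after the step. The product of the marginals minimises this divergence among product distributions. So the chain rule at the stopping time $\tau$ gives

$$\Psi+2\ \ge\ \mathrm{KL}(P\,\|\,\nu)\ \ge\ \mathbb E_P\ln r_\tau+\mathbb E\Psi'.$$

The negative part of $\ln r_\tau$ has expectation at most $\mathbb E_P[1/r_\tau]\le1$. Hence

$$\mathbb E\Psi'\le\Psi+3-\Pr[\tau<\ell]\ln\Gamma .$$

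If a block with initial potential $\Psi_0$ takes $s$ steps, then $s-1$ of them have $\tau<\ell$. Summing over the steps gives $(\mathbb Es-1)\ln\Gamma\le\mathbb E\Psi_0+3\,\mathbb Es$. As $\ln\Gamma\ge6$,

$$\mathbb Es\le2+2\,\mathbb E\Psi_0/\ln\Gamma .$$

The initial potentials are bounded by the standard pinning argument (Montanari, 2008; Raghavendra & Tan, 2012). Let $H_j$ be the conditional entropy of the $(j+1)$-st label given the first $j$, averaged over the order. This sequence is non-increasing and lies in $[0,\ln q]$. For a block of length $\ell$ that follows position $j$, symmetry of the order gives

$$\mathbb E\Psi_0=\sum_{i=0}^{\ell-1}(H_j-H_{j+i})\le b\,(H_j-H_{j+\ell-1}).$$

These bounds sum to at most $b\ln q$. The expected number of steps is thus at most $2\lceil n/b\rceil+4b\ln q/\ln m$. We have proved the following.

**Theorem 3.1** *Let $m\ge(nq)^{10}$. For any non-negative weights with $Z>0$, the algorithm above samples within total variation distance $ne^{-n}$ of $\mu$. It uses at most $m$ queries and $O(1+\sqrt{n\ln q/\ln m})$ expected rounds.*

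Markov's inequality turns the expected bound into a fixed number of rounds at the cost of a small constant error. Together with Theorem 2.1, this gives the trade-off.

**Corollary 3.2** *There is a constant $c>0$ such that the following holds. Suppose that $\sqrt n\le q\le n^{O(1)}$ and $(nq)^{10}\le m\le\exp(cn/\ln n)$. Let $r^*$ be the least $r$ for which some $(r,m)$-sampler has total variation error at most $1/10$ on all positive weights. Then*

$$\Omega\!\left(\sqrt{\frac{n}{\ln m\,\ln n}}\right)\ \le\ r^*\ \le\ O\!\left(\sqrt{\frac{n\ln n}{\ln m}}\right).$$

*For polynomial $m$ in this range, $r^*$ lies between $\Omega(\sqrt n/\ln n)$ and $O(\sqrt n)$.*

## 4 Application Settings

We describe three output spaces and what our results imply for each. The lower bounds concern algorithms that access the predictor only through queries. They do not exclude faster methods that exploit a particular feature map.

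**Sequences:** An any-order autoregressive model or masked language model returns the conditional distribution of each unfilled token, given the filled ones. One evaluation can be simulated by at most $nq+1$ queries of the form (1) in one round. Suppose that the vocabulary has at least $\sqrt n$ tokens. Then every decoder that is correct for all models and makes polynomially many evaluations needs $\Omega(\sqrt n/\ln n)$ sequential rounds. This holds for exact conditionals, and it covers speculation, backtracking and adaptive orders of unmasking.

**Rankings:** Consider ranking $n$ labels out of $n\lceil\sqrt n\rceil$, where a query fixes the labels at some ranks. Give each rank its own group of $\lceil\sqrt n\rceil$ labels, and give weight zero to rankings that do not respect the groups. This embeds the instances of Theorem 2.1. Hence $\tilde\Theta(\sqrt n)$ rounds are necessary and sufficient here too.

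**Vertices of a hypercube:** For multi-label classification, $q=2$. Theorem 3.1 gives $O(\sqrt{n/\ln n})$ expected rounds with polynomially many queries. Our lower bound does not transfer by writing labels in binary, because a query could then fix only part of a label. The best lower bound we know in this case remains the $\tilde\Omega(n^{1/3})$ of Anari, Gao and Rubinstein (2024).

## 5 Conclusions and Future Work

We determined, up to a logarithmic factor, the number of rounds needed to turn conditional partition functions into a sample over polynomial-size alphabets. Reductions from the partition function to sampling can be non-adaptive, whereas the converse needs about $\sqrt n$ rounds. Even $\exp(n^{o(1)})$ exact queries leave this exponent unchanged.

The main remaining question concerns constant alphabets, where the exponent still lies between $1/3$ and $1/2$. A second question concerns the stronger oracle that evaluates the partition function after an arbitrary change of the single-position parameters. Proposition 2.5 uses the discreteness of queries and does not apply to that oracle.

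## A Adaptive Measurements of a Gaussian Vector

The following lemma is a form of the usual analysis of Gaussian noise in differential privacy (Dwork & Roth, 2014).

**Lemma A.1** *Let $\gamma$ be a standard Gaussian vector. To each query $a$ attach a fixed vector $h_a$ and fixed numbers $c_a,\Delta_a$. A deterministic algorithm asks a bounded number of queries adaptively. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of its transcript when the answers are, respectively,*

$$c_a+\langle h_a,\gamma\rangle\qquad\text{and}\qquad c_a+\langle h_a,\gamma\rangle+\Delta_a .$$

*Let $\mathcal E$ be the event that some $z$ with $\|z\|\le\zeta$ satisfies $\langle h_a,z\rangle=\Delta_a$ for every query asked. Then*

$$\|\mathbb P_0-\mathbb P_1\|_{tv}\le\zeta/2+\mathbb P_0(\mathcal E^c).$$

**Proof** Process the queries one at a time. Stop just before the first query whose inclusion leaves no such $z$. This rule depends only on the transcript so far, and it stops early exactly on $\mathcal E^c$.

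Consider the $i$-th query of the stopped algorithm. Write $h_i=\sum_{j<i}t_jh_j+h_i^\perp$, with $h_i^\perp$ orthogonal to the earlier vectors. Given the earlier answers, the new answer is Gaussian with variance $\|h_i^\perp\|^2$ under either law. The two means differ by

$$\Delta_i-\sum_{j<i}t_j\Delta_j=\langle h_i^\perp,z\rangle,$$

where $z$ is any vector that works for all queries of the stopped transcript. In particular, the answers agree if $h_i^\perp=0$.

By the chain rule and Bessel's inequality, the Kullback–Leibler divergence between the stopped laws is

$$\mathbb E_0\sum_{i:\,h_i^\perp\ne0}\frac{\langle h_i^\perp,z\rangle^2}{2\|h_i^\perp\|^2}\le\frac{\zeta^2}{2}.$$

By Pinsker's inequality, the stopped transcripts can be coupled to agree except with probability $\zeta/2$. If they agree and $\mathcal E$ holds, they are the full transcripts. □
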